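# Clustering Heteroscedastic Gaussian Data with an Arbitrary Variance Profile and an Unknown Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact clustering of Gaussian measurement vectors that each have their own known covariance matrix. As in Pastor, Dupraz, Hbilou and Ansel (2026), these matrices share an eigenbasis and the number of clusters is unknown. Here the eigenvalues are arbitrary and may be infinite, so any pattern of missing entries is allowed. For Gaussian centroids and independent labels, we show that one number governs the problem: a weighted vertex connectivity $\Lambda$ of the array of variances. If $\Lambda$ exceeds a polynomial in the number of balanced clusters and the logarithm of the data size, a polynomial-time algorithm recovers the partition exactly. It needs no spectral gap, incoherence or bound on condition numbers. Conversely, with at least three balanced clusters, the error exponent of every estimator is at most $\Lambda$, up to logarithmic terms. For a fixed number of clusters and polynomially bounded precisions, the statistical and computational thresholds thus agree up to polylogarithmic factors, for every variance profile. The common eigenbasis is essential: without it, $\Lambda$ can be polynomially large while exact clustering is impossible.

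## 1. Introduction

Clustering groups together the measurements that come from the same source. The methods available for this task differ in what they must be told. K-means needs the number $K$ of clusters, whereas Mean-Shift (Comaniciu and Meer, 2002) needs a bandwidth. Motivated by networks of unequal sensors, Pastor et al. (2026) give each measurement its own covariance matrix. They prove that the centroids are the asymptotic fixed points of a generalized mean-shift function, and they derive an algorithm that does not use $K$.

For identical isotropic noise, the separation required for exact clustering is well understood (Chen and Yang, 2021; Ndaoud, 2022; Even et al., 2024). The heteroscedastic theory has three limitations.

1. The theorem of Pastor et al. (2026) lets the separation tend to infinity and keeps all variances in a fixed interval. Finite-sample guarantees exist for semidefinite and spectral methods (Giraud and Verzelen, 2019; Agterberg et al., 2022; Qing, 2026), but they deteriorate with the largest noise level. They say little when each sensor is accurate in a few directions and blind in the others.

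2. Exact asymptotic limits for inhomogeneous noise concern dense variance profiles with a block structure or a limiting shape (Behne and Reeves, 2022; Guionnet et al., 2022).

3. Arbitrary designs have been studied for independent noisy comparisons along the edges of a graph. There, the minimum cut governs maximum likelihood recovery (Chen, Suh and Goldsmith, 2016). The efficient methods we know of need a spectral gap (Abbe et al., 2014), treat particular geometries (Chen, Kamath, Suh and Tse, 2016), or give approximate recovery (Makarychev et al., 2015).

This leaves a basic question open. Given the covariance matrices of the measurements, can the measurements be clustered, and can this be done efficiently?

## 2. Contributions and paper outline

We answer this question, up to logarithmic factors, for every variance profile.

1. We define the connectivity $\Lambda$ of a profile. Theorem 1 gives a polynomial-time algorithm that recovers $K$ balanced clusters from $N$ vectors of dimension $d$ whenever $\Lambda\gtrsim K^8\log^{15}(Nd)$. The algorithm is given neither $K$ nor $\Lambda$.

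2. Theorem 2 shows that large connectivity is necessary for any estimator, whatever its running time.

3. Proposition 1 shows that the criterion fails without a common eigenbasis.

To our knowledge, Theorem 1 is the first guarantee of efficient exact clustering that is nearly necessary for every profile. Its exponents are not optimized, and for identical noise the works cited above are sharper.

Section 3 describes the model and Section 4 states the results. Section 5 introduces the test on which the algorithm of Section 6 is built. The longer proofs are in the appendices.

## 3. Notation and cluster model

**Sets.** We write $[N]=\{1,\dots,N\}$, with $N\ge2$. A *split* of a set is a partition into two nonempty parts. A *$p$-random subset* contains each element independently with probability $p$.

**Matrices.** The operator norm is $\|\cdot\|$ and the trace inner product is $\langle\cdot,\cdot\rangle$. Let $\mathcal Z$ be the set of positive semidefinite matrices with unit diagonal, and put $\|E\|_{\mathcal Z}=\max_{Z\in\mathcal Z}|\langle E,Z\rangle|$.

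**Constants.** The symbols $c,c_0,c_1,c_2$ denote positive absolute constants. The value of $c$ may change between occurrences.

### 3.1 Cluster model

Given centroids $\mu_1,\dots,\mu_K\in\mathbb R^d$ and labels $\kappa_n\in[K]$, the measurements $Y_n\sim\mathcal N(\mu_{\kappa_n},\boldsymbol C_n)$, $n\in[N]$, are independent. The clusters are the nonempty sets $\mathcal C_k=\{n:\kappa_n=k\}$, and the goal is to output this partition. A set of indices is *pure* if it lies in one cluster. A partition is pure if all its parts are.

## 4. Recovery analysis

### 4.1 Preliminary material

**Assumption 1.** The centroids are independent with a known law $\mathcal N(0,\boldsymbol\Gamma)$, where $\boldsymbol\Gamma\succ0$.

**Comment.** Pastor et al. (2026) also draw Gaussian centroids in their experiments, although their theorem concerns deterministic ones.

**Assumption 2.** The matrices $\boldsymbol C_n$ are known, and they are diagonal in an eigenbasis of $\boldsymbol\Gamma$.

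**Comment.** Nothing is assumed about their eigenvalues.

**Assumption 3.** The labels are i.i.d. with law $\boldsymbol a=(a_1,\dots,a_K)$ and independent of the centroids. The unknown vector $\boldsymbol a$ belongs to a known finite list $\mathcal A$ of probability vectors whose entries are at least $1/N$. We put $a_0=\min_k a_k$, so that $K\le1/a_0$.

**Comment.** The main example is the list of uniform laws on $[K]$ for $K=1,\dots,N$. It describes balanced clusters of unknown number.

After a rotation and a rescaling of the coordinates,
$$Y_{ni}=\mu_{\kappa_n,i}+w_{ni}^{-1/2}\xi_{ni},$$
where all $\mu_{ki}$ and $\xi_{ni}$ are independent standard Gaussians. The array of precisions $(w_{ni})\in[0,\infty)^{N\times d}$ is the *profile*. An entry with $w_{ni}=0$ is missing.

Let $g(t)=t/(1+t)$. For $S\subset[N]$, set
$$w_i(S)=\sum_{n\in S}w_{ni},\qquad x_i(S)=g(w_i(S)),\qquad U_i(S)=\frac{\sum_{n\in S}w_{ni}Y_{ni}}{1+w_i(S)}.$$
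The function $x_i$ is increasing and subadditive. Given the labels, different coordinates are independent. For disjoint pure sets $S$ and $T$, the variables $U_i(S)$ and $U_i(T)$ are centered Gaussian, with
$$\mathbb E\,U_i(S)^2=x_i(S),\qquad \mathbb E\,U_i(S)U_i(T)=x_i(S)x_i(T)\,\mathbf 1\{S\cup T\text{ is pure}\}.\tag{1}$$

**Definition 1.** For $I\subset[d]$, let $f_I(S,T)=\sum_{i\in I}x_i(S)x_i(T)$, and let $f=f_{[d]}$. The *connectivity* of the profile is
$$\Lambda=\min\big\{\,N-|S|-|T|+f(S,T)\ :\ S,T\subset[N]\text{ disjoint and nonempty}\,\big\}.$$

The quantity $f(S,T)$ is the sum of the squared canonical correlations that the two sets of measurements would have if they shared a centroid. Thus $\Lambda$ is the least cost of breaking the data in two. Each deleted measurement costs one, and the correlation left between the two parts is added.

### 4.2 Main results

**Theorem 1.** *There are absolute constants $c_0$ and $c$ with the following property. Let $\delta\in(0,1/2]$ and $J=\lceil c_0\log(Nd|\mathcal A|/\delta)\rceil$. If Assumptions 1–3 hold and*
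$$\Lambda\ge c\,a_0^{-8}J^{15},\tag{2}$$
*then the algorithm of Section 6 outputs the true partition with probability at least $1-\delta$. Its inputs are the data, the profile, $\mathcal A$ and $\delta$. Its expected running time, in real arithmetic, is polynomial in $N$, $d$, $|\mathcal A|$ and $\log(1/\delta)$.*

**Proof.** See Appendix A. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, with i.i.d. uniform labels on $[K]$ for a known $K\ge3$. Put $\ell=1+\log(1+\max_iw_i([N]))$. Let $f_{\min}$ be the minimum of $f$ over the splits of $\{n:\kappa_n\in\{1,2\}\}$, with $\min\emptyset=\infty$. Every estimator of the partition fails with probability at least*
$$\tfrac14\,\mathbb E\,e^{-2\ell f_{\min}}\ \ge\ K^{-2}e^{-2\ell\Lambda}.$$

**Proof.** See Appendix C. ∎

Suppose that $K\ge3$ is fixed and that $d$ and the precisions are at most polynomial in $N$. A vanishing error probability then requires $\Lambda\log N\to\infty$, and it is attained in polynomial time once $\Lambda\gg\log^{15}N$.

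Definition 1 extends to arbitrary covariance matrices. For $\boldsymbol\Gamma=\mathrm{Id}$, the sum of squared canonical correlations is
$$f(S,T)=\operatorname{tr}\big(g(P_S)g(P_T)\big),\qquad P_S=\sum_{n\in S}\boldsymbol C_n^{-1},$$
where singular precision matrices are again allowed.

**Proposition 1.** *Fix $K\ge2$, uniform labels and $\boldsymbol\Gamma=\mathrm{Id}$. For all large $N$, there are non-commuting precision matrices in dimension $d\le N^{4/3}$ such that $\Lambda\ge N^{1/3}/3$, while every estimator recovers the partition with probability $o(1)$.*

**Proof.** See Appendix D. ∎

**Remark 1.** Suppose that only a fixed positive lower bound on the proportions is known. Then $\mathcal A$ can be a grid containing a law within $\delta/N$ of $\boldsymbol a$ in total variation. This grid has size polynomial in $N/\delta$, and the error probability increases by at most $\delta$.

### 4.3 Examples

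**Identical noise.** If $w_{ni}=w\le1$, then
$$\min\{N/2,\ d\,g(w)g(Nw/4)\}\le\Lambda\le d\,g(w)g(Nw).$$
Let $\Delta^2=2dw$ be the mean squared Mahalanobis distance between centroids. The right-hand side has order $\min\{\Delta^2,N\Delta^4/d\}$, which is the signal-to-noise ratio of Ndaoud (2022).

**Missing entries.** Let $w_{ni}\in\{0,1\}$, and join two rows when they share an observed column. Then $\Lambda$ is within a factor 4 of the least number of rows and columns whose deletion disconnects the remaining rows.

**A ring of weak sensors.** Let $d=N$ and $4\le\gamma\le h\le N$, with $h$ a multiple of 4. Put $w_{ni}=\gamma/h$ if $(i-n)\bmod N<h$, and $w_{ni}=0$ otherwise. We claim that $\Lambda\ge\gamma/16$.

We may suppose that at most $h/4$ indices are deleted. If every coordinate is seen by at least $h/4$ members of $T$, then one member of $S$ already gives $f(S,T)\ge\gamma/4$. The same holds with $S$ and $T$ exchanged. In the remaining case, the number of members of $T$ seeing coordinate $i$ moves by unit steps from below $h/4$ to above $h/2$. At least $h/4$ coordinates then contribute at least $1/4$ each, which proves the claim.

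For fixed $K$, Theorem 1 therefore applies with $h\approx\sqrt N$ and $\gamma=\log^{16}N$. Yet $f(\{n\},\{n'\})\le\gamma^2/h\to0$, so no two measurements can be compared directly.

**Dependence on $K$.** Divide the indices into two halves, each observing many coordinates of its own. Join the halves by $s<N/2$ disjoint pairs, each also observing many coordinates of its own. Then $\Lambda=s$. If $s\le K^2/8$, then $f_{\min}=0$ with probability at least $1/2-o(1)$ as $N\to\infty$. A factor $K^2$ in (2) is therefore unavoidable.

## 5. The sign test

The basic step of the algorithm merges groups of measurements. Let $\mathcal G$ be a partition of some $V\subset[N]$ into $M$ groups, and let $I$ be a *pool* of coordinates. For $i\in I$, consider the $M\times M$ matrix
$$X_i(S,T)=\sum_{n\in S,\,n'\in T}\gamma_{nn'i}\,Y_{ni}Y_{n'i},\qquad \gamma_{nn'i}=\gamma_{n'ni}\ge0 .$$
Put $\rho=1/(2J^3)$. The test has three steps.

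- **[Draw]** Independently, place each $i\in I$ in batch $I_j$ with probability $\rho$, for each $j\in[J]$, and in no batch with probability $1-J\rho$.
- **[Solve]** For $A_j=\rho^{-1}\sum_{i\in I_j}X_i$, find $Z_j\in\mathcal Z$ maximizing $\langle A_j,Z\rangle$ up to an additive error 1. Conjugate $A_j$ by a uniformly random diagonal sign matrix before calling the solver, and conjugate its output back.
- **[Link]** Link $S$ and $T$ if $Z_j(S,T)>0$ for at least $3J/4$ values of $j$. Merge the connected components of the links.

**Lemma 1.** *Regard the labels, $\mathcal G$, $I$ and the coefficients as fixed, and suppose that $\mathcal G$ is pure. Let $B=\sum_{i\in I}\mathbb EX_i$. Let $\mathrm{Miss}$ be the sum of $B(S,T)$ over the ordered pairs of distinct unlinked groups. Then:*

*(i) groups from different clusters are linked with probability at most $M^2e^{-J/8}$;*

*(ii) $\mathbb E\,\mathrm{Miss}\le8\,\mathbb E\|A_1-B\|_{\mathcal Z}+4$.*

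**Proof.** (i) Given the batches, the $Z_j$ are independent. Negating all the data of one cluster preserves their law and conjugates $A_j$ by a diagonal sign matrix. Because of the randomization in [Solve], $Z_j(S,T)$ thus has a symmetric law when $S$ and $T$ lie in different clusters. Hoeffding's inequality and a union bound give (i).

(ii) The all-ones matrix belongs to $\mathcal Z$, so
$$\sum_{S,T}B(S,T)\big(1-Z_j(S,T)\big)\le2\|A_j-B\|_{\mathcal Z}+1 .$$
All terms on the left are nonnegative. An unlinked pair has $Z_j(S,T)\le0$ for more than a quarter of the indices $j$. Average over $j$ and take expectations. ∎

The argument for (ii) follows Makarychev et al. (2015) and Guédon and Vershynin (2016). Part (i) turns its approximate answer into merges that can be trusted.

## 6. Clustering algorithm

Pairs of measurements from different clusters contribute only noise to $A_j$. With an uneven profile, this noise can hide the weak links that hold a cluster together. We therefore settle pairs one at a time and remove them from the statistic.

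To do so, the algorithm must know when the absence of a link is reliable. It finds this out by simulation on the known profile.

At the start, a $1/2$-random subset of the coordinates is held out. The others are the *working* coordinates. Sections 6.1 and 6.2 are run for each candidate $\boldsymbol a\in\mathcal A$, with its own values of $K$ and $a_0$ and with $\tau=c_1J^5/a_0^2$.

### 6.1 One trial

Let $\mathcal O$ be a symmetric set of ordered pairs of distinct indices, called *open*. Every other pair carries an answer, "same" or "different". Define
$$r_{ni}=g(w_{ni}),\qquad r_i(S)=\sum_{n\in S}r_{ni},\qquad r_i=r_i([N]),$$
$$u_i=\sum_{(n,n')\in\mathcal O}r_{ni}r_{n'i},\qquad \alpha_i=\frac1{1+r_i+u_i}.$$
A *trial* on a set $V\subset[N]$ proceeds as follows.

**Initialization.** The groups are the connected components of the pairs in $V$ answered "same". The pool $I$ consists of all working coordinates.

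**Rounds $1$ to $J$.**

1. Let $m_i=\sum_{S\in\mathcal G}x_i(S)$, and call $i\in I$ *crowded* if $m_i\ge4K$. Let $\Psi$ be the sum of $m_i$ over the crowded coordinates.
2. Perform [Draw].
3. If $\Psi>\tau M$, complete the sign test with $X_i(S,T)=U_i(S)U_i(T)/m_i$ for crowded $i$, and $X_i=0$ otherwise.
4. In either case, remove the drawn coordinates from the pool.

**Round $J+1$.** Run the sign test with
$$X_i(S,T)=\alpha_i\sum_{(n,n')\in\mathcal O\cap(S\times T)}U_i(\{n\})\,U_i(\{n'\}).\tag{3}$$

The trial *joins* two indices if they end in the same group. It reads data only in the coordinates it draws. It draws each coordinate with probability at most $(J+1)J\rho\le1/J$.

### 6.2 Settling the pairs

Initially all pairs are open. While $\mathcal O\ne\emptyset$, repeat the following steps.

- **[Simulate]** For each open pair $(n,n')$ and each $k\in[K]$, run $J$ independent trials on synthetic data. Generate these data from the model conditioned on $\kappa_n=\kappa_{n'}=k$, and supply the correct synthetic answers outside $\mathcal O$. Take for $V$ a $1/J$-random subset with $n$ and $n'$ added. Select a pair that is joined in at least $0.7J$ trials for every $k$. If there is none, stop.

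- **[Decide]** For the selected pair, run $J$ independently randomized *series* of $J$ trials on the real data. Within a series, $n$ and $n'$ belong to every trial, and each other index is assigned to one uniformly chosen trial. Couple the draws, independently for each coordinate, so that no coordinate is drawn by two trials of the series. This is possible because each trial draws it with probability at most $1/J$.

- **[Close]** Answer "same" if some trial joins the pair, and "different" otherwise. Remove both orderings of the pair from $\mathcal O$.

The connected components of the answers "same" form the candidate partition for $\boldsymbol a$.

### 6.3 Selecting the number of clusters

Each candidate partition defines a centered Gaussian law for the held-out data. Keep the candidates whose likelihood is at least $e^{-J}$ times the largest one. Among them, output one with the most clusters.

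Each of the $|\mathcal A|$ runs has at most $N^2$ iterations, and each iteration solves polynomially many semidefinite programs of size at most $N$. This gives the running time stated in Theorem 1.

## 7. Conclusion and perspectives

With a common eigenbasis, the connectivity of the variance profile determines, up to logarithmic factors, whether heteroscedastic Gaussian measurements can be clustered. The same condition suffices for a polynomial-time algorithm that does not know the number of clusters.

Several questions remain. Our algorithm is far from practical, and we do not know whether $K^2\log N$ can replace the right-hand side of (2) for balanced clusters. Unlike the fixed-point theorem of Pastor et al. (2026), our analysis needs random labels, random centroids and known covariances. Finally, Proposition 1 shows that non-commuting covariances call for a different criterion.

## Appendix A. Proof of Theorem 1

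Section A.1 sets up a reference trial. Section A.2 analyzes its first $J$ rounds, and Section A.3 shows that some open pair can always be settled. Sections A.4 and A.5 conclude.

A probability is called *negligible* if it is at most $Qe^{-cJ}$, where $Q$ is a fixed polynomial in $N,d,|\mathcal A|,J$. For $c_0$ large enough, each of the finitely many negligible bounds below is at most $\delta/100$.

### A.1 The reference trial

Consider the run for the true $\boldsymbol a$, and put
$$p=\frac{a_0}{J},\qquad b=\frac{9J}{p},\qquad \lambda=\frac{c_2\,b}{a_0\rho p^4}=\frac{18c_2J^9}{a_0^6},$$
where $c_2\ge c_1$ is large. By (2), Lemma 5 of Appendix B applies with this $\lambda$ to any sampling rate at least $p$ for the indices and at least $1/4$ for the coordinates.

In the *reference trial*, $V$ is a $1/J$-random subset and all supplied answers are correct. Let $V_k=V\cap\mathcal C_k$, and let $I^\circ$ be the pool at the start of round $J+1$. Define two events:

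- $\mathcal E_1$: every split $(S,T)$ of every $V_k$ has $f_{I^\circ}(S,T)\ge\lambda$;
- $\mathcal E_2$: $1+r_i\le b\,(1+r_i(V_k))$ for all $i$ and $k$.

Counting the randomness of the held-out set, $I^\circ$ is a $q$-random subset of $[d]$ with $q\ge1/4$, independent of $V_k$. By Lemma 5, $\mathbb P(\mathcal E_1^c)\le Ke^{-J}$. Markov's inequality shows that, except with negligible probability, the held-out set is such that $\mathcal E_1^c$ has conditional probability at most $e^{-J/2}$. We fix such a set until Section A.5. This choice does not depend on $\mathcal O$.

The inequality in $\mathcal E_2$ is automatic if $pr_i<8J$. Otherwise, Chernoff's bound gives $r_i(V_k)\ge pr_i/2$ except with probability $e^{-J}$. Hence $\mathbb P(\mathcal E_2^c)$ is negligible.

At each round, the data in the pool are unread. Given the labels, they are therefore independent of the past, and Lemma 1 applies conditionally as long as $\mathcal G$ is pure.

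### A.2 The first $J$ rounds

**Lemma 2.** *Let $\mathcal E_3$ be the event that, at the start of round $J+1$, the partition is pure and $\Psi\le\tau M$. For $c_1$ large enough, $\mathbb P(\mathcal E_3^c)$ is negligible.*

**Proof.** Condition on the labels and on the past at the start of a round in which $\mathcal G$ is pure and $\Psi>\tau M$. Sums over $i$ run over the crowded coordinates.

*The noise.* Let $D$ be the diagonal matrix with entries $\tau+\sum_ix_i(S)$. Then $\operatorname{tr}D=\tau M+\Psi\le2\Psi$. By (1), the entries of $B$ are nonnegative and its row sums are at most the diagonal entries of $2D$. Hence $0\preceq B\preceq2D$.

Write $U_i=(U_i(S))_{S\in\mathcal G}$ and
$$y_i=\mathbf 1\{i\in I_1\}\,(\rho m_i)^{-1/2}D^{-1/2}U_i .$$
Then $D^{-1/2}A_1D^{-1/2}=\sum_iy_iy_i^{\mathsf T}$. The vector $U_i$ is centered Gaussian with $\mathbb E|U_i|^2=m_i$, so $\mathbb E\exp(|U_i|^2/4m_i)\le\sqrt2$. It follows that $\mathbb E\max_i|y_i|^2\le J/(\rho\tau)$.

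Let $\theta=\mathbb E\|D^{-1/2}(A_1-B)D^{-1/2}\|$. Inequality (R) of Appendix B gives
$$\theta\le cJ(\rho\tau)^{-1/2}(\theta+2)^{1/2}.$$
Since $J^2/(\rho\tau)=2a_0^2/c_1$, we obtain $\theta\le a_0/200$ for $c_1$ large. For any symmetric $E$, we have $\|E\|_{\mathcal Z}\le\|D^{-1/2}ED^{-1/2}\|\operatorname{tr}D$. Lemma 1(ii) therefore yields
$$K\,\mathbb E\,\mathrm{Miss}\le16K\theta\Psi+4K\le\Psi/4.\tag{4}$$

*The progress.* Suppose that no false link occurs, and mark the quantities after the round with a prime. Let $m_{ik}$ be the contribution of cluster $k$ to $m_i$. Let $m^*_{ik}$ be the largest part of it that comes from old groups lying in a single new group. Put $z_i=\sum_k(m_{ik}-m_{ik}^*)$.

Old groups that lie in different new groups are unlinked. Hence
$$\mathrm{Miss}\ge\sum_i\frac1{m_i}\sum_km_{ik}(m_{ik}-m_{ik}^*)\ge\sum_i\frac{z_i^2}{Km_i}.$$
The function $x_i$ is subadditive and at most 1, and $K\le m_i/4$. Thus
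$$m_i'\le K+z_i\le \frac{m_i}2+\frac{z_i^2}{m_i}.$$
Subadditivity also shows that no coordinate becomes crowded. Therefore $\Psi'\le\Psi/2+K\,\mathrm{Miss}$.

*Iteration.* Let $\Psi^*$ equal $\Psi$ when $\mathcal G$ is pure and $\Psi>\tau M$, and $0$ otherwise. Once $\Psi^*$ vanishes, it stays zero. By (4), each round multiplies its expectation by at most $3/4$. It starts at no more than $Nd$, and it exceeds 1 whenever it is nonzero. After $J$ rounds, it is thus nonzero with probability at most $(3/4)^JNd$. False links have negligible probability by Lemma 1(i). ∎

### A.3 Some open pair can be settled

**Lemma 3.** *For every fixed nonempty $\mathcal O$, there is a pair $(n,n')\in\mathcal O$ such that the reference trial satisfies*
$$\mathbb P(n\text{ and }n'\text{ are joined}\mid n,n'\in V_k)\ge0.9\qquad\text{for all }k\in[K].$$

**Proof.** Let $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. This event is determined before the last round. Put $\beta_i=\alpha_iu_i\le1$. Summing over the working coordinates, define the deterministic weights
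$$W_{nn'}=\sum_i\alpha_ir_{ni}r_{n'i},\qquad W=\sum_{(n,n')\in\mathcal O}W_{nn'}=\sum_i\beta_i .$$

*Step 1: there are few groups.* Assume $\mathcal E$. Call a group $S\subset V_k$ *incomplete* if $\bar S=V_k\setminus S$ is nonempty, and let $M'$ be the number of incomplete groups. All pairs in $S\times\bar S$ are open, because the supplied answers are correct.

Subadditivity gives $r_i(S)\ge x_i(S)$, and hence $x_i(S)\le2g(r_i(S))$. By $\mathcal E_2$,
$$x_i(S)x_i(\bar S)\le\frac{4r_i(S)r_i(\bar S)}{1+r_i(V_k)}\le\frac{4b\,r_i(S)r_i(\bar S)}{1+r_i}.$$
Summing over the incomplete groups, we get
$$\sum_Sx_i(S)x_i(\bar S)\le\min\Big\{m_i,\ \frac{4b\,u_i}{1+r_i}\Big\}.$$
If $i$ is not crowded, then $m_i\le4K\le4b$, and this minimum is at most $8b\beta_i$. Sum over $i\in I^\circ$ and use $\mathcal E_1$ and $\mathcal E_3$:
$$\lambda M'\le\Psi+8bW\le\tau M+8bW .$$
If $M'\ge1$, then $M\le M'+K\le2M'/a_0$, so $\tau M\le\lambda M'/2$. Consequently, on $\mathcal E$,
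$$M'=0\qquad\text{or}\qquad M\le\frac{32\,bW}{a_0\lambda}=\frac{32}{c_2}\,\rho p^4W.\tag{5}$$

*Step 2: the noise in the last round.* Condition on the labels and on the past. For $s,t\in\{-1,1\}^M$, let $\zeta_i=s^{\mathsf T}X_it$, with $X_i$ given by (3). By (1), the covariance of $U_i(\{n\})$ and $U_i(\{n'\})$ lies between $0$ and $r_{ni}\mathbf 1\{n=n'\}+r_{ni}r_{n'i}$. The three pairings in the Gaussian fourth-moment formula give
$$\mathbb E\zeta_i^2\le\alpha_i^2\big[u_i^2+2(u_i+2r_iu_i+u_i^2)\big]\le4\beta_i .$$
By (H), for every integer $l\ge2$,
$$\sum_{i\in I^\circ}\mathbb E\,\big|\mathbf 1\{i\in I_1\}\zeta_i\big|^l\le l!\,(2e)^l\rho W .$$
Apply (B) to the $4^M$ choices of $(s,t)$, then (G), then Lemma 1(ii). This gives
$$\mathbb E\,\mathrm{Miss}\le c\Big(\sqrt{MW/\rho}+M/\rho\Big).$$
If $M'=0$, then $\mathrm{Miss}=0$. By (5), for $c_2$ large enough,
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{Miss}]\le p^2W/100.\tag{6}$$

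*Step 3: averaging.* The event $\{n,n'\in V_k\}$ has probability at least $p^2$. Hence $\mathcal E^c$ remains negligible after conditioning on it. If $W=0$, then (5) forces $M'=0$ on $\mathcal E$, and any open pair will do.

Suppose that $W>0$. Let $W^\circ_{nn'}$ be the part of $W_{nn'}$ that comes from $I^\circ$. Let $F_{nn'}$ be the event that $\mathcal E$ holds, that $n$ and $n'$ lie in a common $V_k$, and that they are not joined. Then
$$\sum_{(n,n')\in\mathcal O}W^\circ_{nn'}\mathbf 1_{F_{nn'}}\le\mathbf 1_{\mathcal E}\,\mathrm{Miss}.$$
By (6), some open pair with $W_{nn'}>0$ satisfies $\mathbb E[W^\circ_{nn'}\mathbf 1_{F_{nn'}}]\le p^2W_{nn'}/100$. For this pair and every $k$,
$$\mathbb P\big(F_{nn'},\ W^\circ_{nn'}\ge W_{nn'}/2\ \big|\ n,n'\in V_k\big)\le1/50 .$$
Finally, $I^\circ$ is independent of $V_k$, and $\mathbb E(W_{nn'}-W^\circ_{nn'})\le W_{nn'}/J$. So $W^\circ_{nn'}<W_{nn'}/2$ has conditional probability at most $2/J$. The three failure probabilities add up to less than $0.1$. ∎

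### A.4 All answers are correct

By Hoeffding's inequality, except with negligible probability, every frequency computed in [Simulate] is within $0.2$ of its mean. Lemma 3 then shows that the loop never stops early. Moreover, each selected pair has joining probability at least $1/2$ for every $k$.

The order of the pairs is independent of the real labels and data, so we condition on it. To bound the probability of a first wrong answer, we may analyze each [Decide] step as if it were supplied with the correct earlier answers. These answers are functions of the labels alone.

If $\kappa_n\ne\kappa_{n'}$, a wrong answer requires a false link. By Lemma 1(i), this has probability at most $J^2(J+1)N^2e^{-J/8}$.

Now condition on $\kappa_n=\kappa_{n'}=k$. Given the allocation of indices and coordinates in a series, its trials are independent, because they depend on disjoint sets of remaining labels and on disjoint coordinates. Let $\phi_1,\dots,\phi_J$ be their conditional joining probabilities. Each has mean at least $1/2$, so $\sum_j\phi_j\ge J/4$ with probability at least $1/3$.

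The allocations of the $J$ series are independent. One of them therefore has this property, except with probability $(2/3)^J$. All the trials of the first such series fail with probability at most $e^{-J/4}$.

A union bound over the pairs shows that the true partition is a candidate, except with negligible probability.

### A.5 The true candidate is selected

Let $H$ be the held-out set, regarded again as random. By Lemma 5, except with negligible probability, every split $(S,T)$ of every cluster has $f_H(S,T)\ge\lambda$. Condition on $H$, the labels and the candidates. Let $\mathcal L$ be the held-out likelihood of the true partition and $\mathcal L'$ that of another candidate.

Markov's inequality gives $\mathbb P(\mathcal L'>e^J\mathcal L)\le e^{-J}$. The true partition is thus kept, except with negligible probability.

Suppose that the other candidate cuts a true cluster. Let $S$ be a nonempty intersection of that cluster with one of the candidate's parts, and let $T$ be the rest of the cluster. Consider the signs of $U_i(S)U_i(T)$, for $i\in H$ with $x_i(S)x_i(T)>0$. Under the candidate's law, they are independent and fair. Under the true law, they are independent with means $\frac2\pi\arcsin\sqrt{x_i(S)x_i(T)}$.

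The Hellinger affinity between a fair sign and a sign of mean $m$ is at most $e^{-m^2/8}$. Since affinity can only increase when the data are processed,
$$\mathbb P(\mathcal L'\ge e^{-J}\mathcal L)\le e^{J/2}\,\mathbb E\sqrt{\mathcal L'/\mathcal L}\le\exp\Big(\frac J2-\frac{\lambda}{2\pi^2}\Big),$$
which is negligible. Every other candidate that is kept is therefore a strict coarsening of the true partition, and has fewer clusters. This proves Theorem 1. ∎

## Appendix B. Instrumental lemmas

We use four standard inequalities.

**(G)** Grothendieck's inequality: $\|E\|_{\mathcal Z}\le2\max_{s,t\in\{-1,1\}^M}s^{\mathsf T}Et$.

**(H)** A polynomial $\zeta$ of degree at most two in Gaussian variables satisfies $\|\zeta\|_{L^l}\le(l-1)\|\zeta\|_{L^2}$ for $l\ge2$ (Janson, 1997, Chapter 5).

**(B)** Consider $Q\ge2$ sums of independent variables. Suppose that, in each sum, the $l$-th absolute moments of the terms add up to at most $l!\,(2e)^lv$ for all integers $l\ge2$. Then the expected maximum of the centered sums is at most $c(\sqrt{v\log Q}+\log Q)$ (Boucheron et al., 2013, Chapter 2).

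**(R)** For independent random vectors $y_i\in\mathbb R^M$, symmetrization and the lemma of Rudelson (1999) give
$$\mathbb E\Big\|\sum_i(y_iy_i^{\mathsf T}-\mathbb Ey_iy_i^{\mathsf T})\Big\|\le c\Big(\log(2M)\cdot\mathbb E\max_i|y_i|^2\cdot\mathbb E\Big\|\sum_iy_iy_i^{\mathsf T}\Big\|\Big)^{1/2}.$$

The next lemma is a variant of the sampling results of Karger (1999) and Călinescu et al. (2009).

**Lemma 4.** *Let $e_1,\dots,e_d$ be independent random subsets of a set of at most $N$ vertices. Join two vertices when some $e_i$ contains both. Suppose that, for every split, the expected number of $e_i$ meeting both sides is at least $\gamma$. Then the graph is disconnected with probability at most $Ne^{-\gamma/2}$.*

**Proof.** First let independent copies of each $e_i$ arrive according to Poisson processes of rate one. Let $\nu_t$ be the number of components at time $t$. A set that meets $j\ge2$ components reduces their number by $j-1\ge j/2$. While $\nu_t\ge2$, the expected rate of decrease is therefore at least $\gamma\nu_t/2$. Hence $\mathbb E(\nu_1-1)\le Ne^{-\gamma/2}$.

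Now fix all the sets except the copies of $e_i$. Let $\varphi(j)$ be the expected number of components when there are $j$ such copies. A new copy meets no more components when the partition is coarser, so $\varphi$ is convex. By Jensen's inequality, replacing the Poisson number of copies by exactly one does not increase the expected number of components. Do this for each $i$ in turn, and apply Markov's inequality. ∎

**Lemma 5.** *Let $V$ be a $p$-random subset of $[N]$, let $I$ be an independent $q$-random subset of $[d]$, and let $\lambda\ge1$. Suppose that $\Lambda\ge c\lambda J^4/(p^2q)$, with $c$ large enough. Then, with probability at least $1-e^{-J}$, every split $(S,T)$ of $V$ has $f_I(S,T)\ge\lambda$.*

**Proof.** We compare the profile with a percolation model, in the spirit of Abbe and Boix-Adserà (2020). Retain each $i\in I$ with probability $1/(8\lambda)$. For a retained $i$, let $e_i$ contain each $n$ independently with probability $1-e^{-w_{ni}}$. For all other $i$, let $e_i=\emptyset$. Let $G$ be the resulting graph on $[N]$.

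Since $g(t)\le1-e^{-t}\le2g(t)$, a retained $e_i$ meets both of two disjoint sets $S,T$ with probability between $x_i(S)x_i(T)$ and $4x_i(S)x_i(T)$. Given $V$ and $I$, a split with $f_I(S,T)<\lambda$ is thus left uncrossed with probability at least $1/2$. It suffices to show that the induced graph $G[V]$ is disconnected with probability at most $e^{-J}/2$.

Put $s=\lceil6J^3/p^2\rceil$, so that $s\le\Lambda/2$. After any fixed set of at most $s$ indices is deleted, every split has $f\ge\Lambda/2$. Apply Lemma 4 with $\gamma=q\Lambda/(16\lambda)$ and take a union bound. Except with probability
$$(N+1)^{s+1}e^{-q\Lambda/(32\lambda)}\le e^{-2J},$$
the graph $G$ stays connected after the deletion of any $s$ or fewer vertices. Fix such a $G$. If it is complete, there is nothing more to prove. Otherwise, every vertex has more than $s$ neighbors.

We finish with a layering argument of Censor-Hillel et al. (2014). Write $V$ as the union of $J$ independent $p'$-random layers, where $p'\ge p/J$. Except with probability $Ne^{-sp'}$, every vertex has a neighbor in the first layer.

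Let $R$ be the union of the layers exposed so far, and let $S\ne R$ be a component of $G[R]$. A *connector* is a set of at most two vertices outside $R$ whose addition joins $S$ to another component. Every path from $S$ to $R\setminus S$ contains a connector. Indeed, take the last vertex of the path that is in or adjacent to $S$. Its successor is in or adjacent to $R\setminus S$, and these two vertices provide the connector.

Deleting $s$ vertices cannot disconnect $G$, so we can greedily find at least $s/2$ disjoint connectors. The next layer contains one of them, except with probability $e^{-sp'^2/2}\le e^{-3J}$.

New vertices are adjacent to the first layer and create no new components. Each layer therefore halves the number of components until only one remains. Since $J-1\ge\log_2N$, the total failure probability is at most $e^{-2J}+NJe^{-3J}\le e^{-J}/2$. ∎

## Appendix C. Proof of Theorem 2

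Condition on $R=\{n:\kappa_n\in\{1,2\}\}$ and on the labels outside $R$, and suppose that $|R|\ge2$. Let $(S,T)$ be a split of $R$ attaining $f_{\min}$. Exchanging labels 1 and 2 on $S$ is an involution $\kappa\mapsto\kappa'$. It preserves the conditional law of the labels and always changes the partition.

The data outside $R$ carry no information about this exchange. Let $\Sigma$ and $\Sigma'$ be the covariance matrices of the observed entries in $R$ under $\kappa$ and $\kappa'$. They have the same diagonal blocks on $S$ and on $T$. Let $\Sigma_0$ be their common block-diagonal part.

The quantity $\frac12\log(\det\Sigma_0/\det\Sigma)$ is the mutual information between the data on $S$ and the data on $T$. By (1) and the sufficiency of the statistics $U_i$, it equals
$$-\frac12\sum_{k=1}^2\sum_i\log\big(1-x_i(S\cap\mathcal C_k)\,x_i(T\cap\mathcal C_k)\big).$$
For $0\le z\le g(w)$, we have $-\log(1-z)\le z\,(1+\log(1+w))$. The mutual information is therefore at most $\ell f_{\min}$, and the same bound holds for $\Sigma'$.

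Fischer's inequality gives $\det\frac{\Sigma+\Sigma'}2\le\det\Sigma_0$. The Hellinger affinity of the two Gaussian laws is thus
$$\frac{(\det\Sigma\,\det\Sigma')^{1/4}}{\big(\det\frac{\Sigma+\Sigma'}2\big)^{1/2}}\ge e^{-\ell f_{\min}}.$$
The average error of any test between two laws is at least one quarter of their squared affinity. This proves the first bound.

Now let $(S,T)$ attain the minimum in Definition 1, and let $F=[N]\setminus(S\cup T)$. With probability at least $(2/K)^2(1-2/K)^{|F|}$, the set $R$ avoids $F$ and meets both $S$ and $T$. In that case $f_{\min}\le f(S,T)$. Since $1-2/K\ge1/3\ge e^{-2\ell}$, the second bound follows. ∎

## Appendix D. Proof of Proposition 1

Let $h$ be the largest odd integer not exceeding $N^{1/3}$. Let $\mathcal T\subset\mathbb R^N$ be the space of real trigonometric polynomials of degree at most $(h-1)/2$, sampled at $N$ equispaced points. It has dimension $h$, and its nonzero elements have at most $h-1$ zeros. The orthogonal projector $\Pi$ onto $\mathcal T$ has diagonal entries $h/N$.

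Let $v_n$ be the $n$-th column of $\mathrm{Id}-\Pi$. Take $d=hN$ and the precision matrices $t\,\mathrm{Id}_h\otimes v_nv_n^{\mathsf T}$, with $t$ large. Measurement $n$ thus observes the linear form $v_n$, with noise variance $1/t$, in each of $h$ independent blocks.

*The connectivity is large.* Consider disjoint nonempty sets $S,T$ that omit at most $h-1$ indices. Enlarge the omitted set to a set $F$ of exactly $h-1$ indices that contains neither all of $S$ nor all of $T$. Some nonzero $z\in\mathcal T$ vanishes on $F$, and it vanishes nowhere else.

The vector $z\mathbf 1_S$ is nonzero and has at least $h$ zeros, so it is not in $\mathcal T$. Therefore
$$\sum_{n\in S}z_nv_n=-\sum_{n\in T}z_nv_n\ne0 .$$
The ranges of $P_S$ and $P_T$ thus share a subspace of dimension at least $h$. As $t\to\infty$, the matrices $g(P_S)$ and $g(P_T)$ tend to the projectors onto these ranges. Hence $\Lambda\ge h/2$ for $t$ large enough.

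*The data carry little information.* Given the labels, each block of data has law $\mathcal N(0,(1+1/t)\mathrm{Id}-\Pi_\kappa)$. Here $\Pi_\k$,[^1] the restriction of $\Pi$ to the clusters, keeps the entries of $\Pi$ whose two indices have the same label and is zero elsewhere.

Let $\pi_n$ denote the columns of $\Pi$. The Frobenius norms satisfy
$$\mathbb E\sum_k\Big\|\sum_{n\in\mathcal C_k}\pi_n\pi_n^{\mathsf T}-\Pi/K\Big\|_F^2\le h^2/N .$$
So $\|\Pi_\kappa\|\le1/K+1/4\le3/4$, except with probability $16h^2/N$. On this event, use $-\log(1-y)\le2y$ for $0\le y\le3/4$. The Kullback–Leibler divergence of the data from white noise of variance $1+1/t$ is then at most $h\operatorname{tr}(\Pi_\kappa)/2=h^2/2$.

Conditionally on the same event, each partition has probability at most $2K!\,K^{-N}$ for large $N$. By Fano's inequality, every estimator succeeds with probability at most
$$\frac{16h^2}{N}+\frac{h^2/2+\log2}{N\log K-\log(2K!)}=o(1).\qquad∎$$

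[^1]: That is, the matrix $\Pi_\kappa$ with entries $\Pi_{nn'}\mathbf 1\{\kappa_n=\kappa_{n'}\}$.
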